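# Nearly Optimal Self-directed Learning of Binary Relations over Clustered Domains

Claude

*Autonomous unpublished manuscript*

We study self-directed learning of $n\times m$ binary matrices with at most $k$ row types and $l$ column types. Nakamura and Abe gave an algorithm that makes at most $kl+(n-k)\log k+(m-l)\log l$ mistakes, and a lower bound of about half that size. We give a deterministic polynomial time algorithm that makes at most
$$kl+(n-k)\log k+(m-l)\log l-\sqrt{(n-k)^2+(m-l)^2}\;\log^+\frac{kl}{n+m}$$
mistakes, up to an additive $O((n+m)\log\log kl)$. We prove that no deterministic learner does better, up to an additive term of the same order, whenever $n+m\ge(k+l)\lceil\log kl\rceil^2$. The bound is also tight in this sense when only the rows are clustered. Finally, we show that for all parameters either one of the two logarithms in the earlier bound can be rounded down.

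*Key Words:* binary relation; self-directed learning; mistake bound; biclustering.

## 1. INTRODUCTION

Many prediction tasks, such as deciding which customer will like which product, amount to filling in a $\{0,1\}$-valued matrix whose rows and columns fall into few classes. A matrix with at most $k$ distinct rows and $l$ distinct columns is called a $(k,l)$-binary relation. In the self-directed model [4, 5], the learner chooses the order in which it predicts the entries and is charged for each wrong prediction.

Goldman, Rivest, and Schapire [4] considered the case in which only the rows are clustered and obtained the mistake bound $km+(n-k)\lfloor\log k\rfloor$. Nakamura and Abe [11, Theorem 3.1] clustered both sides and obtained
$$kl+(n-k)\log k+(m-l)\log l. \tag{1}$$
To our knowledge, (1) has remained the best bound for this problem. Devulapalli and Hanneke [2] characterized the self-directed complexity of any class as the value of a game, which leaves the task of evaluating it. The matrix completion algorithm of Herbster, Pasteris, and Pontil [7] works in any order of presentation, but has the larger bound $O(\min\{k,l\}(n+m)\log(n+m))$.

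In this paper we show that the optimal bound is governed by
$$F=kl+(n-k)\log k+(m-l)\log l-\sqrt{(n-k)^2+(m-l)^2}\;\log^+\frac{kl}{n+m},$$
where $\log^+x=\max\{0,\log x\}$. We give an efficient algorithm that makes at most $F+O((n+m)\log\log kl)$ mistakes for all parameters (Theorem 3.2). We prove a matching lower bound under a mild condition on the number of types (Theorem 4.1 and Corollary 4.1).

For example, let $k=l$ and $n=m=k^\gamma$, with $1<\gamma<2$ fixed. Then (1) is $k^2+(2+o(1))\,n\log k$, whereas the optimal bound is
$$k^2+\bigl(2-\sqrt2\,(2-\gamma)+o(1)\bigr)\,n\log k .$$
The first $k^2$ mistakes are unavoidable even if the clusters are given. The remainder is the cost of not knowing them, and its coefficient falls from $2$ to $2-\sqrt2$ as $\gamma$ approaches 1. For $n\times n$ matrices with $k\ge\log n$ row types and unrestricted columns, we obtain $kn+O(n\log\log n)$ in place of the bound $kn+(n-k)\lfloor\log k\rfloor$ of [4].

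A constant factor improvement of the whole of (1) is impossible, because (1) is asymptotically optimal to first order as $k$ and $l$ grow (Section 4.1). For fixed $k$ and $l$ the correction term eventually vanishes. There we improve the coefficient of $n$ from $\log k$ to the optimal $\lfloor\log k\rfloor$ (Theorem 3.1).

Our algorithm rests on the fact that a mistaken prediction fixes the value of the entry. An adversary who collects nearly all of the $kl$ mistakes among representative rows and columns therefore lets the learner choose most of that submatrix. The learner chooses it so that the remaining rows and columns are cheap to classify. The square root is the value of a rent-or-buy game, in which the learner decides on which side to look for further representatives.

We use several known ideas. The table of representatives resembles Angluin's observation table [1], and the chosen submatrix is built from Kautz–Singleton codes [8]. We also use halving and weighted majority voting [9, 10], and the majority vote within a class of columns from [11]. The adversary encodes a graph by storing each edge at one of its ends, as in the universal targets of Guśpiel and Gutowski [6], and uses a random rank condenser (see [3]).

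## 2. PRELIMINARIES

Logarithms are to base 2, and $[r]=\{1,\dots,r\}$. A *line* is a row or a column. Let $\mathcal M(k,l)$ be the class of $n\times m$ binary matrices with at most $k$ distinct rows and $l$ distinct columns. We assume $2\le k\le n$ and $2\le l\le m$. As in [11], we may also assume $\log\max\{k,l\}\le\min\{k,l\}$.

In each trial the learner, who knows $n,m,k,l$, selects an unknown entry of the target $M\in\mathcal M(k,l)$, predicts it, and is told its value. This continues until all entries are known. Let $\mathrm{SD}$ be the least worst case number of mistakes of a deterministic learner. In lower bounds the adversary may choose its answers adaptively, provided the final matrix is in $\mathcal M(k,l)$.

We put
$$\bar n=n-k,\quad \bar m=m-l,\quad T=n+m,\quad \rho=\sqrt{\bar n^2+\bar m^2},\quad V=\bar n+\bar m-\rho,$$
$$\Lambda=\lceil\log kl\rceil,\quad L=\log^+(kl/T),\quad \alpha=\log k-L,\quad\beta=\log l-L .$$
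All these numbers are nonnegative, and
$$F=kl+\bar n\alpha+\bar m\beta+VL .$$

All implied constants are absolute. Fix a sufficiently large absolute constant $c_0$. The *main case* is the case $L\ge c_0\log\Lambda$. In it,
$$2^\alpha=T/l,\qquad 2^\beta=T/k,\qquad \alpha+\beta+L=\log T\le\Lambda,\qquad k,l\ge 2^L\ge\Lambda^{c_0},$$
and $\Lambda\ge c_0$. In the main case we use without comment inequalities that hold once $c_0$ is large enough.

Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 3. UPPER BOUNDS FOR SELF-DIRECTED LEARNING

### 3.1. Learning Row by Row

The *blocks* of a set of completely known rows are the maximal sets of columns that agree on those rows. Suppose that one entry of a further row is known in some block. To *finish* the block is to predict the other entries of the row in that block, each by majority vote over those seen so far.

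Suppose the row has $v_0$ zeros and $v_1$ ones in the block, where $v=v_0+v_1$ and, say, $v_0\le v_1$. A mistake can occur only at a zero or at one of the first $v_0+1$ ones, and the entry known beforehand is among these. So finishing costs at most
$$2\min\{v_0,v_1\}\le v_0\log(v/v_0)+v_1\log(v/v_1).$$
If successive rows refine the block of each column $j$ from $J(j)$ to $J'(j)$, these bounds telescope. The total cost of finishing is then at most
$$\sum_j\log\bigl(|J(j)|/|J'(j)|\bigr). \tag{2}$$

**Theorem 3.1.** *A deterministic polynomial time algorithm makes at most $kl+(n-k)\lfloor\log k\rfloor+(m-l)\log l$ mistakes on every $M\in\mathcal M(k,l)$.*

*Proof.* Process the rows in order. In each row, first predict one entry per block by majority vote over the distinct earlier rows that are still consistent with it (arbitrarily if there are none). Then finish all blocks.

Let $k'$ and $l'$ be the actual numbers of types. A row of a type already seen costs at most $\lfloor\log k'\rfloor$. In a row of a new type, consider a block of $v$ columns containing $g$ column types. It costs at most $1\le g$ if it does not split, and at most $\min\{v,2v_0+1,2v_1+1\}$ if it does.

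We use Lemma 3.2 of [11], which states the following. Start from the pair $(m,l')$. As long as possible, split a pair $(v,g)$ into pairs $(v_0,g_0),(v_1,g_1)$ of positive integers with sum $(v,g)$ and $v_i\ge g_i$, at cost $\min\{v,2v_0+1,2v_1+1\}-g$. Then the total cost is at most $(m-l')\log l'$.

Hence there are at most $k'l'+(n-k')\lfloor\log k'\rfloor+(m-l')\log l'$ mistakes. The theorem follows because $\log k'\le l'$, $\log l'\le k'$, and $k'l'+(k-k')l'+(l-l')k'\le kl$. ∎

By transposing, one can round $\log l$ down instead. The coefficient of $n$ is optimal, since $\lfloor\log k\rfloor$ columns can be filled arbitrarily and then repeated.

### 3.2. Algorithm Core-predict

**Theorem 3.2.** *A deterministic polynomial time algorithm makes at most $F+O(T\log\Lambda)$ mistakes on every $M\in\mathcal M(k,l)$.*

Outside the main case this follows from Theorem 3.1. For the rest of Section 3 we assume the main case and, after transposing if necessary, that $l\le k$. Except for sweeps, every operation defined for rows is defined symmetrically for columns.

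**The core.** The algorithm keeps lists $A=(a_0,a_1,\dots)$ of rows and $B=(b_0,b_1,\dots)$ of columns, called *core* lines. Between operations, the submatrix $A\times B$ is known and has distinct rows and distinct columns. Thus $|A|\le k$ and $|B|\le l$. Initially $A$ is empty and $B$ consists of one column.

**The pattern.** For $0\le s<2^\Lambda$, let $f_s\in\mathbb F_2[X]$ have the binary digits of $s$ as coefficients. For $t\ge0$, put $Q=2^{1+(t\bmod\Lambda)}$. Let $(\xi,\eta)$ be element number $\lfloor t/\Lambda\rfloor\bmod Q^2$ in a fixed enumeration of $\mathbb F_Q^2$. Set $G(s,t)=1$ if $f_s(\xi)=\eta$, and $G(s,t)=0$ otherwise. Define
$$P(s,t)=\begin{cases}1&t-s\equiv0,\\ 0&t-s\equiv1,2,\\ G(s,\lfloor t/5\rfloor)&t-s\equiv3,\\ G(t,\lfloor s/5\rfloor)&t-s\equiv4\end{cases}\pmod 5 .$$
A *deviation* is a core entry with $M(a_s,b_t)\ne P(s,t)$. For $S\subseteq A$, let $d(S)$ count the deviations in the rows of $S$.

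To *promote* a row is to append it to $A$, say as $a_s$, and to predict each of its still unknown entries $(a_s,b_t)$ by $1-P(s,t)$. These are the *pattern trials*, and all other trials are *ordinary*. If an ordinary step asks for an entry that is already known, the algorithm simulates the trial.

**Tests.** A *test* of a non-core row either promotes it or *matches* it with the core row that agrees with it on $B$. Tests are grouped into *passes*. A pass tests lines of one side only, each at most once.

The *record* of a line lists the pairs (pass, matching core line) for its tests after Stage 1 of Fig. 2. The record of a column begins with one extra item, its block at the end of Stage 1. The record of a row determines its entries in the columns that were in the core at its last recorded test. The core rows having those entries are the *candidates* of the record. The test is shown in Fig. 1.

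> **Procedure Test$(i)$**
>
> Let $S$ be the set of candidates of the record of row $i$. After each trial, delete from $S$ the rows that disagree with the answer. As soon as $S$ is empty, promote $i$ and stop.
>
> 1. For each residue $r$ modulo 5, select from the columns $b_t$ with $t\equiv r$, if there are any, one with the fewest deviations on the initial set $S$. Predict 0 in the selected columns.
> 2. While $|S|\ge2$ and this step has made fewer than $\lceil7\log\Lambda\rceil$ mistakes: among the core columns not constant on $S$, take one with the fewest ones on $S$, and predict 0.
> 3. Let $S'$ be the current set $S$. For $a\in S'$, let $\nu_a-1$ be the number of rows that entered this pass with the same record as $i$ and have been matched with $a$ in it. Give $a$ the weight $1/|S'|+\nu_a/\sum_{a'\in S'}\nu_{a'}$. Predict the remaining core columns by weighted majority over $S$.
> 4. Match $i$ with the one row left in $S$.
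>
> **FIG. 1.** Testing a row against the core.

**Sweeps.** Suppose that the core rows are completely known and each of their blocks contains exactly one core column. To *sweep* a non-core row $i$, run Test$(i)$ and then finish all blocks in row $i$. If some block splits, append $i$ to $A$ unless it is already there, and append to $B$ one column from each new block that has no core column. This preserves the supposition and the properties of the core. A swept row that stays outside the core equals a core row in all columns.

Let $W=c_1T\Lambda$, where the absolute constant $c_1$ is fixed below. Put
$$k_1=\lceil W\Lambda/l\rceil\le k/2,\qquad l_1=\lceil W\Lambda/k\rceil\le l/2 .$$
Then $\log k_1=\alpha+O(\log\Lambda)$ and $\log l_1=\beta+O(\log\Lambda)$. The algorithm is shown in Fig. 2.

> **Algorithm Core-predict**
>
> *Stage 1.* Sweep rows until $|A|\ge k_1$, or $|B|\ge l_1$, or no row is left.
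>
> *Stage 2.* If $|A|<k_1$, test non-core rows until $|A|=k_1$ or none is left. Otherwise, if $|B|<l_1$, do the same for columns.
>
> *Stage 3* (skipped unless $|A|\ge k_1$ and $|B|\ge l_1$). At each moment let $x=\lfloor\log|A|\rfloor-\alpha$ and $y=\lfloor\log|B|\rfloor-\beta$. Let $p$ and $q$ be the largest values taken so far in this stage by $\min\{x,L-y\}/L$ and $\min\{y,L-x\}/L$, respectively. Set $u=\bar n$ and $v=\bar m$.
>
> (a) While $u,v>0$: if $u(1-q)\le v(1-p)$, test a non-core row not yet tested in this stage, and decrease $u$ by 1 if it is matched. Otherwise do the same with a column and $v$.
>
> (b) On a side whose counter is zero, test the non-core lines not yet tested in this stage.
>
> (c) Test all non-core lines of the other side.
>
> *Stage 4.* Test all non-core rows, and then all non-core columns.
>
> *Stage 5.* Sweep all non-core rows.
>
> **FIG. 2.** Self-directed learning algorithm for the main case.

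In Stage 3(a) a new pass begins whenever $x$ or $y$ changes. The side being tested can change only at such a moment, and a suitable line always exists because $|A|\le k$ and $|B|\le l$. Stage 4 has two passes, and each of Stages 1, 2, 3(b), 3(c), and 5 has at most one. So there are $O(\Lambda)$ passes, and each line is tested at most six times. Stage 4 restores the supposition needed for sweeping, and after Stage 5 the whole matrix is known. The running time is polynomial, since all the fields used have at most $2kl$ elements.

### 3.3. Analysis of Core-predict

In Step 3 of a test, the weights sum to 2 and each mistake at least halves the surviving weight. So a test has $O(\Lambda)$ ordinary mistakes. Together with (2), this gives $O(T\Lambda)$ ordinary mistakes in all, whatever the values of $k_1$ and $l_1$. We choose $c_1$ so that there are at most $W$.

Call a position $(s,t)$, with $0\le s<k$ and $0\le t<l$, *good* if a pattern trial is eventually made at $(a_s,b_t)$ and is a mistake. Call it *bad* otherwise. If at least $W$ positions are bad, there are at most $kl\le F$ mistakes in all. We therefore assume from now on that
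$$\text{fewer than $W$ positions are bad.} \tag{3}$$
In particular, there are always fewer than $W$ deviations. We need four lemmas.

**Lemma 3.1.** *Suppose a row test begins with candidate set $S$ and $h$ core columns. Put $\theta=1+(|S|+d(S))/h$. Then $|S'|\le\Lambda^{20}\theta$. The symmetric statement holds for columns.*

*Proof.* Since $|S|\le h\theta$, we may assume $h\ge5$. The five columns of Step 1 contain at most $50\theta$ deviations on $S$. Two row indices $s,s'$ with different residues can be named so that $s-s'\equiv1$ or $2$. Then $P(s,t)=1$ and $P(s',t)=0$ for $t\equiv s$. Hence all but at most $50\theta$ survivors of Step 1 have indices of a single residue $r$.

Consider a moment in Step 2 at which $g\theta$ candidates remain, where $g\ge\Lambda^{20}$. Note that $g\le h$. We claim that some core column has between 1 and $g^{0.9}\theta$ ones on these candidates.

Let $R$ consist of the remaining candidates of residue $r$, and let $\sigma=|R|$, so that $g\theta/2\le\sigma\le g\theta$. Choose a power of two $Q$ with $g^{1/4}\le Q<2g^{1/4}$. Among the columns $b_t$ with $t\equiv r+3$, each pair $(\xi,\eta)\in\mathbb F_Q^2$ is represented in the definition of $G$ at least
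$$\lfloor h/(5\Lambda Q^2)\rfloor\ge h/(10\Lambda Q^2)$$
times. Let $N(\xi,\eta)$ count the rows $a_s\in R$ with $f_s(\xi)=\eta$. Two of the polynomials agree at fewer than $\Lambda$ points, so
$$\sum N(\xi,\eta)=Q\sigma,\qquad\sum N(\xi,\eta)^2\le Q\sigma+\Lambda\sigma^2\le2\Lambda\sigma^2 .$$
Call a pair *light* if $1\le N(\xi,\eta)\le4\Lambda\sigma/Q$. The light pairs contribute at least $Q\sigma/2$ to the first sum.

If every column representing a light pair had at least $N(\xi,\eta)$ deviations on $R$, we would have
$$d(S)\ge\frac{h\sigma}{20\Lambda Q}\ge\frac{h\theta g^{3/4}}{80\Lambda}>h\theta,$$
which is false. So one such column has fewer. Its number of ones on the remaining candidates is at least 1 and at most $8\Lambda\sigma/Q+50\theta\le g^{0.9}\theta$. This proves the claim.

Thus, while $g\ge\Lambda^{20}$, each mistake in Step 2 multiplies $\log g$ by at most $0.9$. Since $\log g\le\Lambda$ initially and $0.9^7<1/2$, the lemma follows. For columns the argument is the same, with the positions $t-s\equiv4$ in place of $t-s\equiv3$. ∎

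**Lemma 3.2.** *Let $I$ be a set of rows that are currently outside the core, each of which has been matched in a test with at least $h$ core columns. Then $|I|\le\bar n+W/h$. If $I$ contains all non-core rows, then $|A|\ge k-W/h$. The symmetric statement holds for columns.*

*Proof.* For at least $k-(n-|I|)$ indices $s<k$, the row $a_s$ either is never defined or belongs to $I$. For such $s$, all positions $(s,t)$ with $t<h$ are bad. Now apply (3). ∎

The *price* of a row pass in Stages 2–4 is
$$\pi=\log\min\{|A|,\ T/|B|\},$$
evaluated at the end of the pass. For a row $i$, let $\pi(i)$ be the maximum of $\alpha$ and the prices of the passes of Stages 2–4 that test it. Define $\pi(j)$ for columns symmetrically, with $\beta$. The next lemma shows that, in total, lines pay only their largest price, although they are tested several times.

**Lemma 3.3.** *The number of mistakes outside the final submatrix $A\times B$ is at most $\sum_i\pi(i)+\sum_j\pi(j)+O(T\log\Lambda)$, where the sums run over the lines that never enter the core.*

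*Proof.* These mistakes occur either in tests of such lines or in finishing blocks. Call a family of $O(T)$ nonnegative numbers $Y$ *tame* if its sum is at most $T\Lambda^{O(1)}$. By concavity, a tame family satisfies $\sum\log(1+Y)=O(T\log\Lambda)$.

We first treat rows. A row swept in Stage 1 that stays outside the core costs at most $\log k_1+O(\log\Lambda)=\alpha+O(\log\Lambda)$ there. All its later trials are simulated. It remains to treat the tests of the other rows in Stages 2–5.

Only $\Lambda^{O(1)}$ sequences of passes can occur in a record. Different records with the same sequence of passes have disjoint candidate sets. Hence each core row is a candidate of at most $\Lambda^{O(1)}$ records.

Fix a pass. For each record $\gamma$ with which a row enters it, let $S_\gamma$ be the candidate set at the end of the pass. Define $z_\gamma$ as follows.

- In Stages 2–4, if $2^\pi=|A|$, put $z_\gamma=|S_\gamma|/|A|$. Otherwise put $z_\gamma=(|S_\gamma|+d(S_\gamma))/T$.
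- In Stage 5, put $\pi=\alpha$ and $z_\gamma=(|S_\gamma|-1)l/T$.

In each case
$$|S'|\le\Lambda^{20}(1+z_\gamma2^\pi),\qquad\sum_\gamma z_\gamma\le\Lambda^{O(1)} . \tag{4}$$
For Stages 2–4 this follows from Lemma 3.1, the inclusion $S'\subseteq S_\gamma$, and (3). For Stage 5 we need to follow the growth of the core.

By (3), Stage 1 reaches one of its thresholds, since otherwise the final core would have at most $kl/4$ entries. By Lemma 3.2, Stage 2 reaches the other. Applying Lemma 3.2 after Stages 3(b) and 3(c) gives $|A|\ge k/2$ and $|B|\ge l/2$. Applying it after the two passes of Stage 4 gives
$$|A|\ge k-2W/l,\qquad |B|\ge l-2W/k. \tag{5}$$
A record entering Stage 5 has exactly one candidate at the start of that stage, and at most $2W/l$ rows join the core afterwards. This proves (4).

Now consider a test that matches a row of record $\gamma$ with $a$ and makes $\mu$ mistakes. The first summand in the weight of $a$ gives
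$$\mu\le\log(1+z_\gamma2^\pi)+O(\log\Lambda). \tag{6}$$
Let $N_\gamma$ be the number of rows whose record is $\gamma$ at some time, and let $\gamma'$ be the new record. The second summand gives
$$\mu\le\log\frac{N_\gamma}{N_{\gamma'}}+\log\Bigl(1+\frac{|S_\gamma|}{N_\gamma}\Bigr)+\log\frac{N_{\gamma'}}{\nu_a}+O(\log\Lambda). \tag{7}$$
Over all matching tests, the three families
$$|S_\gamma|/N_\gamma,\qquad N_{\gamma'}/\nu_a,\qquad nz_\gamma/N_\gamma$$
are tame. For the first and third, a pass has at most $N_\gamma$ tests with record $\gamma$. For the second, $\nu_a$ takes each of the values $1,\dots,N_{\gamma'}$ once.

For a given row, take its last test with $z_\gamma2^\pi>1$. If there is none, (6) bounds its cost by $O(\log\Lambda)$. Otherwise apply (7) to the earlier tests, whose first terms telescope to $\log(n/N_\gamma)$. Apply (6) to this test and the later ones. Apart from the two middle terms of (7), the row costs at most
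$$\pi(i)+\log(nz_\gamma/N_\gamma)+O(\log\Lambda).$$
Tameness gives the required bound for rows.

For columns we also distribute the cost of finishing blocks, using (2).

In Stage 1, charge each column $\log(m/N_\gamma)$, where $\gamma$ is its initial record. This supplies the first term of the telescoping sum. The charge also equals $\beta+\log(m2^{-\beta}/N_\gamma)$, and the numbers $m2^{-\beta}/N_\gamma$ are tame because there are at most $2l_1$ blocks. We use this second form for a column that has no later step with $z_\gamma2^\pi>1$.

In Stage 5, charge each column $\log s$, where $s$ is the number of parts into which its block is divided during that stage. By (5), the sum of $s-1$ over the blocks is at most $2W/k$. So this charge acts as a last step satisfying (6), with $\pi=\beta$, $z_\gamma=(s-1)k/T$, and $\sum_\gamma z_\gamma\le\Lambda^{O(1)}$. The argument for rows now applies to the columns that never enter the core.

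Finally, the charges made to the final core columns total at most
$$l\beta+O(T\log\Lambda)+\sum_{\text{blocks}}s\log s .$$
Here $l\beta\le k\log(T/k)\le T$, and $\sum s\log s\le4\Lambda W/k\le T$. ∎

**Lemma 3.4.** *Charge $p$ for each row matched in Stage 3(a) and $q$ for each column matched there. The total charge is at most $V$.*

*Proof.* We have $0\le x,y\le L$, and $x,y,p,q$ never decrease. Also $p+q\le1$. Indeed, suppose the maximum defining $p$ was attained no later than the one defining $q$. Then $L(p+q)\le x_{\rm earlier}+L-x_{\rm later}\le L$. The other case is symmetric.

Call each matching test a step. We may assume there is at least one. A step serves a side with the smaller of the two ratios $u/(1-p)$ and $v/(1-q)$, where division by zero gives $\infty$. Let $c$ be the largest value of the smaller ratio at any step, and consider the last step at which it is attained. Every row step has $p\le1-u/c$, and every column step has $q\le1-v/c$.

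From that last step on, the side not served has ratio at least $c$. A later change of side would attain $c$ again, so there is none. By symmetry, suppose the remaining steps are row steps, and let $v_*$ be the final value of $v$. At the step attaining $c$,
$$c\le c(2-p-q)\le u+v_*\le\bar n+v_* .$$
At the final step $p\le1-q\le v_*/c$, so $p\le v_*/c$ throughout. The total charge is therefore at most
$$\int_0^{\bar n}\min\Bigl\{1-\frac sc,\frac{v_*}c\Bigr\}ds+\int_{v_*}^{\bar m}\Bigl(1-\frac sc\Bigr)ds .$$
If $v_*\le c$, then $0\le c-v_*\le\bar n$, and this equals
$$\bar n+\bar m-\frac{\rho^2}{2c}-\frac c2\le V.$$
If $v_*>c$, no column step occurred, so $v_*=\bar m$. The expression is then at most $\bar n-\bar n^2/(2\bar m)\le V$. ∎

*Proof of Theorem 3.2.* At most $kl$ mistakes lie in the final core. We bound the prices in Lemma 3.3, stating the bounds for rows.

A row pass in Stage 2 has price at most $\log k_1=\alpha+O(\log\Lambda)$. In Stage 3(a) the price is at most
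$$\alpha+\min\{x,L-y\}+1\le\alpha+Lp+1.$$
If Stage 3(b) tests rows, then $\bar n$ rows were matched in Stage 3(a). By Lemma 3.2 at most $W/l_1\le k/\Lambda$ more are matched, each at price at most $\Lambda$. In Stages 3(c) and 4, a row pass has $|B|\ge l/2$ and hence price at most $\alpha+1$.

By (5), at most $\bar n+2W/l$ rows stay outside the core, and $2W\alpha/l\le T$. The same bounds hold for columns. By Lemmas 3.3 and 3.4, the number of mistakes is at most
$$kl+\bar n\alpha+\bar m\beta+VL+O(T\log\Lambda). \qquad ∎$$

## 4. LOWER BOUNDS FOR SELF-DIRECTED LEARNING

### 4.1. A General Lower Bound

We begin with a variant of the constructions in [4, Theorem 1] and [11, Theorem 4.1]. It accounts for every term of $F$ except $VL$.

**Proposition 4.1.** *We have $\mathrm{SD}\ge kl+\bar n\alpha+\bar m\beta-O(T\log\Lambda)$. If $2\log\max\{k,l\}\le\min\{k,l\}$, the error term is $O(T)$.*

*Proof.* Put $a=\max\{0,\lfloor\alpha\rfloor-1\}$ and $b=\max\{0,\lfloor\beta\rfloor-1\}$. Then $2^a\le\min\{k/2,T/l\}$ and $2^b\le\min\{l/2,T/k\}$.

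Under the extra condition, $a\le l-2^b$ and $b\le k-2^a$. The adversary contradicts the learner on $[k-2^a]\times[l-2^b]$, on the first $a$ entries of each remaining row, and on the first $b$ entries of each remaining column. All other entries are 0. The matrix lies in $\mathcal M(k,l)$, and there are at least $kl-2T+\bar na+\bar mb$ mistakes.

Otherwise we may assume $l<2\log k$, so that $\bar m\beta=O(T\log\Lambda)$. Let all columns after the $l$th be copies of the $l$th. The first $k-2^a$ rows have $l$ free values each. The other rows are free in their first $a\le l$ values and 0 in the rest. This forces at least $kl-T+\bar na$ mistakes. ∎

Note that, under the extra condition, the ratio of $\mathrm{SD}$ to (1) tends to 1 as $\min\{k,l\}\to\infty$, uniformly in $n$ and $m$. The difference is at most $(\bar n+\bar m)L+O(T)$, and $T$ is negligible compared with (1). If $L\le\sqrt{\log\min\{k,l\}}$, the first term is $o(\bar n\log k+\bar m\log l)$. Otherwise it is at most $klL2^{-L}=o(kl)$.

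### 4.2. A Matching Lower Bound

**Theorem 4.1.** *We have $\mathrm{SD}\ge F-O\bigl(T\log\Lambda+\Lambda\sqrt{(k+l)T}\bigr)$.*

By Proposition 4.1 we may assume the main case and $\bar n,\bar m\ge1$. The adversary works in two phases. In the first, it makes the learner pay for each line before the line is assigned a type. In the second, it uses the lines that remain to force almost $kl$ further mistakes.

The adversary keeps a bipartite graph on the lines. Its edges are entries at which a mistake was forced, and each edge carries the value of its entry. A line is *closed* if it has been given a *code*, and *open* otherwise. Let $C$ be the set of closed lines. Rows have an integer *price* $p$ and columns an integer price $q$. (These are not the variables of Section 3.)

For a set $Y$ of open lines, let $e(Y)$ count the edges with both ends in $C\cup Y$ and at least one end in $Y$. Put
$$f(Y)=e(Y)-(\text{total price of the lines in }Y).$$
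The following lemma closes lines using only slightly more code bits than the mistakes made on them.

**Lemma 4.1.** *There are sets of row codes and column codes, and a $\{0,1\}$-valued function $\Psi$ of a row code and a column code, with the following properties. Each code has a length $r\in\{0,\dots,\Lambda+1\}$, and each side has at most $\Lambda^{18}2^r$ codes of length $r$.*

*Suppose that $1\le p,q\le\Lambda$, that $f\le0$, and that each open line has degree at most $\Lambda^2$ and has closed neighbours with distinct codes. Then any set $X$ of open lines can be given codes so that:*

*(i) each edge counted by $e(X)$ has the value that $\Psi$ assigns to the codes of its ends;*

*(ii) each such edge is owned by one of its ends in $X$, and the code length of a line of $X$ is the number of edges it owns, which is at most its price plus 1;*

*(iii) the coded neighbours of each previously open line have distinct codes.*

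*Proof.* A code of length $r=r_1+r_2$ consists of the numbers $r_1,r_2$, a colour in $[\Lambda^3]$, a label $\lambda\in[\Lambda^4]$, a seed $\sigma\in[\Lambda^6]$, a vector $x\in\mathbb F_2^{r_1+1}$, and an index in $[\Lambda^32^{r_2}]$. This gives the stated count.

Let $E$ be the space of functions from labels to $\mathbb F_2$. For each seed, choose $g_{\sigma,0},\dots,g_{\sigma,\Lambda+1}\in E$ at random. For a subspace $H$ of codimension $r\le\Lambda+1$, the vectors $g_{\sigma,0},\dots,g_{\sigma,r}$ fail to span $E/H$ with probability less than $2^r2^{-r-1}=1/2$. There are at most $2^{\Lambda^4(\Lambda+1)}<2^{\Lambda^6}$ such subspaces. So we can fix the vectors so that for every $H$ some seed succeeds.

For a code $\tau$, put $\phi_\tau=\sum_{t=0}^{r_1}x_tg_{\sigma,t}$. For codes $\tau,\tau'$ of the same colour, with labels $\lambda,\lambda'$, define
$$\Psi(\tau,\tau')=\phi_\tau(\lambda')+\phi_{\tau'}(\lambda).$$
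For different colours, choose the values of $\Psi$ independently at random. Fix all parts of a code except its index, and prescribe values against $r_2$ distinct opposite codes of other colours. The probability that no index gives these values is
$$(1-2^{-r_2})^{\Lambda^32^{r_2}}\le \exp(-\Lambda^3).$$
There are $2^{O(\Lambda^2)}$ such requirements on the two sides, so we can fix $\Psi$ to meet all of them.

*Labels.* Label the lines of $X$ one at a time. Give each a label different from those of the labelled lines with which it shares an open neighbour. Fewer than $\Lambda^4$ labels are excluded. This ensures (iii). It also ensures that the neighbours in $X$ of any line of $X$ have distinct labels.

*Colours.* Put $Z_0=X$. Each open line has at most $\Lambda$ closed neighbours, since $f\le0$. Given $Z_t\ne\emptyset$ with $t\le\Lambda$, averaging yields a colour $\chi_t$, different from $\chi_0,\dots,\chi_{t-1}$, with the following property. The set $D$ of lines in $Z_t$ having a closed neighbour of colour $\chi_t$ has size at most $|Z_t|/(2\Lambda+2)$.

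Let $Z_{t+1}$ maximize $f(Z)-|Z|$ subject to $D\subseteq Z\subseteq Z_t$. Then
$$-|Z_{t+1}|\ge f(Z_{t+1})-|Z_{t+1}|\ge f(D)-|D|\ge-(\Lambda+1)|D|.$$
Thus $|Z_{t+1}|\le|Z_t|/2$, and the process ends within $\Lambda+1$ steps. Give colour $\chi_t$ to the *layer* $Z_t\setminus Z_{t+1}$. By maximality, every subset $Y$ of this layer satisfies
$$f(Z_{t+1}\cup Y)-f(Z_{t+1})\le|Y|. \tag{8}$$

*The remaining parts.* We code the layers in decreasing order of $t$. Consider the edges inside the current layer and the edges from it to lines already coded. By (8) and Hall's theorem, each can be given to an end in the layer so that no line owns more than its price plus 1. Let $r_1(i)$ and $r_2(i)$ count the edges of the two kinds owned by line $i$.

Let $I$ be the set of edges inside the layer. Define a linear map $\iota_i:E\to\mathbb F_2^I$ by letting $\iota_i(\phi)$ be $\phi(\text{label of }j)$ on each edge $ij\in I$, and 0 elsewhere. Let $E_i\subseteq E$ be spanned by the indicator functions of the labels at the other ends of the $r_1(i)$ edges of $I$ owned by $i$. The neighbours of $i$ in the layer have distinct labels, so
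$$\sum_i\iota_i(E_i)=\mathbb F_2^I. \tag{9}$$

Now replace the spaces $E_i$ one at a time. When it is the turn of $i$, the subspace
$$H=\iota_i^{-1}\Bigl(\sum_{j\ne i}\iota_j(E_j)\Bigr)$$
has codimension at most $r_1(i)$. Choose the seed $\sigma$ of $i$ so that $g_{\sigma,0},\dots,g_{\sigma,r_1(i)}$ span $E/H$, and replace $E_i$ by the span of these vectors. This preserves (9). At the end, (9) lets us choose the vectors $x$ so that all edges of $I$ receive their values.

The previously coded neighbours of a line in the layer have distinct codes and colours other than $\chi_t$. So the index of the line can be chosen to give the edges to them their values. ∎

**The first phase.** Put
$$w=\lceil20\log\Lambda\rceil,\qquad L'=\lfloor L\rfloor-2w-4>0,\qquad\Delta=\Bigl\lceil\Lambda\min\bigl\{\Lambda,\sqrt{T/(k+l)}\bigr\}\Bigr\rceil,$$
so that $\Lambda\le\Delta\le\Lambda^2$. The *normalized* prices are
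$$\hat p=(p-\lceil\alpha\rceil)/L',\qquad \hat q=(q-\lceil\beta\rceil)/L'.$$
Initially all lines are open, and $p,q$ are the least integers with $\hat p\ge1-\bar n/\rho$ and $\hat q\ge1-\bar m/\rho$. A price will be raised, by 1, only when $\hat p+\hat q<1$. Hence always $\hat p+\hat q\le1+2/L'$, and
$$p\ge\alpha,\qquad q\ge\beta,\qquad p+q\le\log T-2w. \tag{10}$$

The adversary answers as follows.

- If both lines of the entry are closed, it answers according to $\Psi$.
- If one line is closed, and the open line has an edge to a closed line with the same code, it repeats the value of that edge.
- Otherwise it contradicts the learner and adds the entry as an edge.

Before each trial it maintains the condition
$$f(Y)<0\text{ for all nonempty sets $Y$ of open lines, and all open degrees are below }\Delta. \tag{11}$$
After a trial, $f\le0$ and all open degrees are at most $\Delta$. While (11) fails, the adversary repeats the following steps.

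1. Let $X_0$ consist of one open line of degree $\Delta$ if there is one, and be empty otherwise. Among the sets of open lines containing $X_0$, let $X$ be a largest one maximizing $f$. It is nonempty. Let $u$ be $\bar n$ minus the number of rows in $C\cup X$, and define $v$ likewise for columns.
2. If $\hat p+\hat q<1$ and $u<\rho(1-\hat p)$, raise $p$. Otherwise, if $\hat p+\hat q<1$ and $v<\rho(1-\hat q)$, raise $q$.
3. If neither price was raised, *settle* $X$ at the current prices. If $u\le0$ or $v\le0$, end the phase, leaving $X$ open. Otherwise close $X$ by Lemma 4.1.

Closing $X$ replaces $f(Y)$ by $f(X\cup Y)-f(X)$, which is negative for nonempty $Y$. Raising a price only lowers $f$. So the hypotheses of Lemma 4.1 always hold. The loop terminates because the prices are bounded and each closing removes an open line.

At least $k$ rows and $l$ columns remain open throughout. Known entries between open lines are edges, and $\Delta<l$. Hence the phase ends before the matrix is exhausted.

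**Lemma 4.2.** *At the end of the first phase there is a set $K\supseteq C$ of lines, with $K_r$ rows and $K_c$ columns, that spans at least $\alpha K_r+\beta K_c+L'V-O(T\Lambda^2/\Delta)$ edges.*

*Proof.* Suppose the phase ends with $v\le0$. The other case is symmetric. Let $C'$ be the set of settled lines, and credit each with its price when it was settled.

A settled set has $f(X)=0$ if $X_0$ is empty, and $f(X)\ge-\Lambda$ otherwise. There are $O(T\Lambda)$ edges, so only $O(T\Lambda/\Delta)$ lines reach degree $\Delta$. Hence the number of edges inside $C'$ is at least its total credit minus $O(T\Lambda^2/\Delta)$.

If $p$ was ever raised, let $C^*,X^*,\hat p^*$ be the values of $C,X,\hat p$ just before its last raise, and put $u_0=\rho(1-\hat p^*)$. Otherwise put $X^*=\emptyset$ and $u_0=\bar n$. In both cases $0<u_0\le\bar n$, and at all times
$$\hat p\le1-u_0/\rho+1/L'. \tag{12}$$

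Let $K=C'\cup X^*$, and credit the lines of $X^*\setminus C'$ with their prices just before that raise. At that time $f(X^*)\ge-\Lambda$ and $f(X^*\cap C')\le0$. So the edges counted then by $e(X^*)$ but not by $e(X^*\cap C')$ cover these additional credits, up to $\Lambda$. These edges lie inside $K$ but not inside $C'$.

Normalize credits in the same way as prices. All normalized credits are nonnegative, and it suffices to show that they sum to at least $V-1-\bar m/L'$.

List the settled columns in order of settlement, and consider the $i$th, for $i\le\bar m$. No price was raised in the iteration that settled it. So either $\hat q\ge1-(\bar m-i)/\rho$ or $\hat q\ge1-\hat p$. By (12), its normalized credit is at least
$$\min\{1-(\bar m-i)/\rho,\ u_0/\rho\}-1/L'.$$

If $p$ was raised, then $C^*\cup X^*$ has more than $\bar n-u_0$ rows. List those of $C^*$ in order of settlement, followed by those of $X^*$. For $i\le\bar n-u_0$, the $i$th has normalized credit at least $1-(\bar n-i)/\rho$. For a row of $C^*$ this holds because $\hat p+\hat q<1$ when it was settled. For a row of $X^*$ it holds because its normalized credit is at least $\hat p^*$.

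The sum is therefore at least
$$\int_{u_0}^{\bar n}\Bigl(1-\frac s\rho\Bigr)ds+\int_0^{\bar m}\min\Bigl\{1-\frac s\rho,\frac{u_0}\rho\Bigr\}ds-1-\frac{\bar m}{L'} .$$
The two integrals together are at least
$$\bar n-u_0-\frac{\bar n^2-u_0^2}{2\rho}+\bar m-\frac{\bar m^2}{2\rho}-\frac{(\rho-u_0)^2}{2\rho}=V. \qquad ∎$$

*Proof of Theorem 4.1.* We describe the second phase. Call the lines still open *late*, and give all of them codes by Lemma 4.1. Every known entry now has the value given by $\Psi$. By (10), at most $2^{p+w}\le k/4$ row codes and $2^{q+w}\le l/4$ column codes are in use, and the product of these two bounds is at most $T$.

Put $k'=k-\lfloor T/l\rfloor\ge3k/4$ and $l'=l-\lfloor T/k\rfloor\ge3l/4$. Declare late rows *special* one at a time. Each special row forms a class by itself, and the other rows are classed by code. Each declaration increases the number of classes by 0 or 1, and there are at least $k$ late rows. So we can stop with exactly $k'$ classes, at least $k/2$ of them special. Form $l'$ column classes in the same way. A *cell* is the product of a row class and a column class. The known entries of any cell agree.

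Choose $\Lambda$ special rows and $\Lambda$ special columns as *markers*. Put $\alpha_0=\lfloor\alpha\rfloor-w$ and $\beta_0=\lfloor\beta\rfloor-w$. For each late, non-special row of code length $r<\alpha_0$, call its unknown entries in the first $\alpha_0-r$ marker columns *free*. Do the same for columns, with $\beta_0$.

At a free entry the adversary contradicts the learner. At any other entry it repeats the value of a known non-free entry of the same cell if there is one, and otherwise contradicts the learner.

A non-special row class of code length $r<\alpha_0$ ends with at most $2^{\alpha_0-r}$ row types. Every other row class ends with one. So the number of row types exceeds $k'$ by at most
$$\sum_{0\le r<\alpha_0}\Lambda^{18}2^r\,2^{\alpha_0-r}\le T/l .$$
The same argument applies to columns. Hence the final matrix is in $\mathcal M(k,l)$.

We now count mistakes. At least $k'l'-T\ge kl-3T$ cells lie in a special line. At most $(k+l)\Lambda$ of them lie in a marker. At most $(k+l)\Delta$ of them contain an entry known in the first phase, because each such cell contains an edge at its special line. Every other one yields a mistake at a non-free entry.

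Each edge and each free entry is a further mistake. The number of edges is the sum of all code lengths. The code lengths of the lines in $K$ sum to at least the number of edges inside $K$.

A row outside $K$ is late. If it is not special, its code length and its designated entries in marker columns together number at least $\alpha_0$. The same holds for columns with $\beta_0$. At most $2\Lambda\Delta$ designated entries were already known, since such entries are edges at markers. Omitting the special lines loses at most $(k+l)\Lambda$.

By Lemma 4.2, the number of mistakes is therefore at least
$$kl+n\alpha+m\beta+L'V-O\bigl(Tw+T\Lambda^2/\Delta+(k+l)\Delta\bigr).$$
Since $L'=L-O(\log\Lambda)$ and $V\le T$, the choice of $\Delta$ gives the theorem. ∎

**Corollary 4.1.** *If $n+m\ge(k+l)\lceil\log kl\rceil^2$, or if $k=n$ or $l=m$, then*
$$\mathrm{SD}=kl+(n-k)\log k+(m-l)\log l-\sqrt{(n-k)^2+(m-l)^2}\;\log^+\frac{kl}{n+m}\pm O\bigl((n+m)\log\log kl\bigr),$$
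*and this bound is attained in polynomial time.*

*Proof.* The upper bound is Theorem 3.2. The lower bound is Theorem 4.1 in the first case. In the other cases $V=0$, and it is Proposition 4.1. ∎

## 5. CONCLUDING REMARKS

We have determined the self-directed mistake bound for $(k,l)$-binary relations to within $O(\log\log kl)$ mistakes per line, provided the number of lines exceeds the number of types by a polylogarithmic factor. When $k+l$ is a constant fraction of $n+m$, the upper bound still holds, but we have not shown that the coefficient $V$ is optimal. For fixed $k$ and $l$, the exact linear term in $n$ and $m$ together is also open. Our lower bounds concern deterministic learners, and the corresponding questions for expected mistakes and for $d$-ary relations are not treated here.
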